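# Convergence of the random local adaptation procedure for convex semi-infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction method for semi-infinite programming (SIP) must follow the lower level maximizers while the decision variable changes. Pereira, Costa and Fernandes do this by drawing $5m$ random points in an $m$-dimensional cube of fixed size and keeping the best index. We ask whether this procedure, alternated with a solver for the finite problem with frozen indices, converges by itself. Consider a smooth convex SIP with a regular solution and one interior nondegenerate active index. Suppose that the constraint is concave in the index, or that the index box has sides at most $1/2$. If the frozen problems are well posed and the solver errors decay fast enough, we prove global convergence in probability, with index error of exact order $k^{-1/m}$. This includes problems on which exact maximization cycles. For exact solves, convergence is almost sure precisely when a Lyapunov exponent is negative. For $m=1$ this means that a curvature ratio is below $1.2955\ldots$, whereas exact maximization is unstable above $1$. Convergence in probability can fail with a degenerate maximizer or with two active indices. For exact solves and any number of active indices, we give a sufficient condition for local convergence.

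**Keywords:** semi-infinite programming; reduction method; local adaptation; random search; Lyapunov exponent

**AMS Subject Classifications:** 90C34; 90C25; 60J20

## 1. Introduction

The convergence of a random procedure for tracking lower level maximizers in semi-infinite programming (SIP) is analysed. We work with the problem

$$\min f(x)\ \text{ subject to }\ g(x,t)\le 0\quad\text{for every } t\in T. \tag{P}$$

Here $x\in\mathbb R^n$, the functions $f$ and $g$ are three times continuously differentiable, and both are convex in $x$. Except in Section 5, $T\subset\mathbb R^m$ is a compact box.

Discretization and exchange methods approximate (P) by collecting constraints [2,9]. Reduction methods keep one constraint for each relevant local maximizer of $g(x,\cdot)$. These maximizers move with $x$, and recomputing them is expensive. The interior point filter method of Pereira, Costa and Fernandes [14] therefore takes several iterations between two multi-local searches and corrects the maximizers by a *local adaptation procedure* [14, Algorithm 4.2]; see also [15]. The procedure draws $5m$ points in the unit cube centred at the current index. The best of them replaces that index if it gives a larger value of $g$.

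This work asks whether the procedure can solve (P) when the multi-local search is never called again. There are reasons to doubt it. The cube does not shrink, old constraints are forgotten, and nothing damps the change of index. Indeed, the same iteration with *exact* maximization can cycle on a convex quadratic problem.

Under the assumptions of Section 2, which include a single interior active index $t^*$, we obtain the following answers.

- The iterates converge in probability from every starting index, however strongly $x$ and $t$ are coupled. The index error has order $k^{-1/m}$, and no rule for choosing among the sampled points has a better order. The finite problems may be solved inexactly (Theorem 3.4).
- With exact solves and a definiteness condition, nondegeneracy of the maximizer $t^*$ is also necessary for convergence in probability (Theorem 3.5).
- With exact solves, convergence is almost sure if and only if a Lyapunov exponent is negative. Otherwise almost every run returns infinitely often to a fixed distance from the solution (Theorem 4.3).

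For several active indices and exact solves, we prove a local convergence result and show that the global theorem does not extend (Theorems 5.2 and 5.3).

The closest analysis in SIP is that of Gramlich, Hettich and Sachs [8]. They prove local superlinear convergence when the maximizers are computed with errors that decrease at a controlled rate. Seidel and Küfer [16] obtain a quadratic rate from derivatives of the maximizers, and Oustry and Cerulli [13] study cutting plane methods with inexact oracles. Methods based on random constraints have been analysed when all samples are imposed together [4,12], or when they drive stochastic approximation steps [17]. For saddle point problems, Akimoto [1] shows that updates towards approximate best responses need a damping factor that decreases with the coupling. The rate proved here is much slower than the Newton-type rates. However, it needs no accuracy control in the lower level, no derivatives in $t$, no stored constraints and no damping.

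The acceptance rule is a form of the better-reply dynamics of Friedman and Mezzetti [7]. Dindoš and Mezzetti [5] prove global convergence of these dynamics in classes of aggregative games and give a nonconvergent example. Related chains occur in voting theory [6]. The mechanism behind Theorem 3.4, in which rarely visited states hold the process for very long times, is familiar from Bouchaud's trap model [3]. We know of no earlier convergence analysis of the random local adaptation procedure.

Section 2 states the assumptions and the algorithm. Convergence in probability is treated in Section 3, almost sure convergence in Section 4, and several active indices in Section 5. Section 6 contains an example and the conclusions. The technical proofs are collected in the Appendix.

## 2. Optimality conditions and the local adaptation procedure

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(r)$ for the open ball of radius $r$ about $0\in\mathbb R^m$, and $\omega$ for the volume of $B(1)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Let $x^*$ solve (P).

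**Assumption 2.1** *There is exactly one index $t^*$ with $g(x^*,t^*)=0$, and it is interior to $T$. Moreover, $\nabla_xg(x^*,t^*)\ne0$ and $\nabla f(x^*)+\lambda\nabla_xg(x^*,t^*)=0$ for some $\lambda>0$. The matrix $H=\nabla^2f(x^*)+\lambda\nabla^2_{xx}g(x^*,t^*)$ is positive definite on the orthogonal complement of $\nabla_xg(x^*,t^*)$.*

We translate $T$ so that $t^*=0$ and put $h(t)=-g(x^*,t)$. The *frozen problem* for the index $t$ is

$$\min_{x\in X} f(x)\ \text{ subject to }\ g(x,t)\le0, \tag{1}$$

where $X$ is a fixed closed convex set with $x^*$ in its interior. One may take $X=\mathbb R^n$, or let $X$ describe the two end-point constraints retained in [14].

**Assumption 2.2** *For every $t\in T$, problem (1) has a unique solution $x(t)$, and $x(\cdot)$ is continuous.*

This holds, for instance, when $f$ is strongly convex.

For $t$ near $0$, the implicit function theorem gives a $C^2$ solution of the equations $\nabla f(x)+y\nabla_xg(x,t)=0$, $g(x,t)=0$, with $y>0$ and $x$ interior to $X$. By convexity this solution is $x(t)$. In particular, $\|x(t)-x^*\|\le C\|t\|$ on $T$.

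Let $G=\nabla^2_{xt}g(x^*,0)$, and let the columns of $Z$ be a basis of the orthogonal complement of $\nabla_xg(x^*,0)$. Differentiating the equations, with $\nabla_tg(x^*,0)=0$, gives $x'(0)=-\lambda Z(Z^THZ)^{-1}Z^TG$. Hence $\nabla_tg(x(t),s)=-Qs-St+O(\|s\|^2+\|t\|^2)$, where

$$Q=\nabla^2h(0),\qquad S=\lambda G^TZ(Z^THZ)^{-1}Z^TG \tag{2}$$

are symmetric and positive semidefinite. Integration yields

$$g(x(t),s)-g(x(t),t)=t^T\left(\tfrac12Q+S\right)t-\tfrac12s^TQs-s^TSt+O(\|s\|^3+\|t\|^3). \tag{3}$$

**Assumption 2.3** *The matrix $Q$ is positive definite.*

We then define the *coupling matrix* $A=Q^{-1/2}SQ^{-1/2}$. By *exact maximization* we mean the iteration $t\mapsto\arg\max_s g(x(t),s)$. Its Jacobian at $0$ is $-Q^{-1}S$, so it is locally convergent when $\|A\|<1$ and unstable when $\|A\|>1$.

The following algorithm models the inner cycle of [14], continued indefinitely. The index is frozen between corrections, and samples outside $T$ are discarded.

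**Algorithm 2.1** (Reduction with random local adaptation)

Given $t^0\in T$, set $N=5m$. For $k=0,1,\ldots$:

1. Compute an approximate solution $x^k$ of (1) with $t=t^k$.
2. Draw $N$ independent uniform points in $\mathcal C(t^k)=t^k+[-\frac12,\frac12]^m$ and discard those outside $T$.
3. If a remaining point $s$ satisfies $g(x^k,s)>g(x^k,t^k)$, let $t^{k+1}$ be one with the largest value. Otherwise set $t^{k+1}=t^k$.

We call an iteration a *move* if $t^{k+1}\ne t^k$, and a *rejection* otherwise. The *age* $j_k$ is the largest $j\le k$ such that $t^{k-j}=\cdots=t^k$. Let $\mathbb P_k$ denote probability conditional on the history up to and including $x^k$. For every Borel set $E$, the union bound gives

$$\mathbb P_k\left(t^{k+1}\ne t^k,\ t^{k+1}\in E\right)\le N\operatorname{vol}(E). \tag{4}$$

The next assumption ensures that the index can reach $t^*$.

**Assumption 2.4** *Either all sides of $T$ have length at most $1/2$, or $g(x,\cdot)$ is concave on $T$ for every $x$.*

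**Assumption 2.5** *There is a deterministic nonincreasing sequence $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j^m<\infty$ such that $\|x^k-x(t^k)\|\le\varepsilon_{j_k}$ for all $k$.*

Thus Step 1 may be a single iteration of any solver that converges R-linearly, with uniform constants, while the index stays fixed. The solver may even be restarted after each move. Monotonicity and summability imply that $j\varepsilon_j^m\to0$. We speak of *exact solves* when $x^k=x(t^k)$ for all $k$.

## 3. Global convergence in probability

### 3.1. Preliminary results

The indices that improve on $t$ form the set

$$D(x,t)=\{s\in T: g(x,s)>g(x,t)\}.$$

The first lemma places this set between two balls centred at the optimal index, with radii proportional to the current error.

**Lemma 3.1** *Under Assumptions 2.1 and 2.2, for all $t\in T$,*

$$g(x(t),0)-g(x(t),t)\ge c\,h(t),\qquad \|x(t)-x^*\|\ge c\,h(t). \tag{5}$$

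*If Assumption 2.3 also holds and $\varepsilon_0\ge0$ is given, there are $K>0$ and $\kappa\in(0,\frac12]$ such that, whenever $\|x-x(t)\|\le\varepsilon\le\varepsilon_0$,*

(i) *$D(x,t)\subseteq B(K(\|t\|+\varepsilon))$;*

(ii) *$B(\kappa\|t\|)\subseteq D(x,t)$, provided that $\varepsilon\le\kappa\|t\|$.*

Fix $r_1\in(0,\frac14]$ with $B(r_1)\subseteq T$, and let $R=\{t\in T:B(r_1)\subseteq\mathcal C(t)\}$. The second lemma turns the inclusions above into probability estimates.

**Lemma 3.2** *Under Assumptions 2.1–2.5, there are positive constants $C_1,\delta_1,k_1$ such that, for all $k$,*

(i) *$\mathbb P_k(t^{k+1}\in E)\ge2^{-N}\operatorname{vol}(E)$ for Borel sets $E\subseteq D(x^k,t^k)\cap\mathcal C(t^k)$;*

(ii) *$\mathbb P_k(t^{k+1}=t^k)\ge\max\left\{2^{-N},\ \exp\left(-C_1(\|t^k\|^m+\varepsilon_{j_k}^m)\right)\right\}$;*

(iii) *$\mathbb P_k(t^{k+i}\in R)\ge\delta_1$ for every $i\ge k_1$.*

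Set $\eta=\min\{1,\,1/(4C_1),\,\delta_1/(4N\omega)\}$. For a positive integer $q$, we say that iterate $k$ is *$q$-trapped* if

$$\|t^k\|^m\le\eta/q\quad\text{and}\quad j_k\ge q/2.$$

The third lemma shows that trapping has a probability bounded away from zero on every large time scale.

**Lemma 3.3** *Under Assumptions 2.1–2.5, there are $\delta\in(0,1)$ and $q_0\in\mathbb N$ such that*

$$\mathbb P_k(\text{iterate } k+q \text{ is } q\text{-trapped})\ge\delta\qquad\text{for all } k\ge0,\ q\ge q_0.$$

The three lemmas are proved in the Appendix.

### 3.2. Rate of convergence

The main result places no restriction on the coupling matrix.

**Theorem 3.4** *Under Assumptions 2.1–2.5, there are $C,\beta>0$, independent of $t^0$, such that*

$$\mathbb P\left(\|x^k-x^*\|+\|t^k-t^*\|>r\right)\le C\,(kr^m)^{-\beta}\qquad(k\ge1,\ r>0). \tag{6}$$

*Conversely,*

$$\mathbb P\left(\|t^k-t^*\|<r\right)\le N\omega\,kr^m\qquad(0<r\le\|t^0-t^*\|). \tag{7}$$

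*Thus $(x^k,t^k)\to(x^*,t^*)$ in probability. If $t^0\ne t^*$, the index error has exact order $k^{-1/m}$ in probability.*

*Proof* Inequality (7) follows by summing (4). It holds for any rule that selects the index among the sampled points.

To prove (6), enlarge $q_0$ so that $C_1\varepsilon^m_{\lceil q/2\rceil}\le1/(4q)$ for all $q\ge q_0$. Fix integers $k\ge z\ge q_0$ and define

$$\mathcal B=\{\|t^k\|^m>1/z\ \text{ or }\ j_k<z\},\qquad \pi_q=\operatorname{ess\,sup}\mathbb P_{k-q}(\mathcal B)\quad(0\le q\le k).$$

By the tower property, $\pi_q$ is nonincreasing in $q$. So are the averages $\bar\pi_q=q^{-1}\sum_{i=0}^{q-1}\pi_i$, and $\pi_q\le\bar\pi_q\le1$.

Let $z\le q\le k/4$, and suppose that iterate $k-q$ is $q$-trapped. If the index does not move up to time $k$, then $\mathcal B$ does not occur. Until it moves, Lemma 3.2(ii) bounds the conditional probability of a move at each iteration by

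$$C_1\left(\eta/q+\varepsilon^m_{\lceil q/2\rceil}\right)\le\frac1{2q}.$$

If the first new index is $t^{k-i}$, where $0\le i<q$, the conditional probability of $\mathcal B$ is at most $\pi_i$. Therefore $\mathbb P_{k-q}(\mathcal B)\le\bar\pi_q/2$ when iterate $k-q$ is $q$-trapped. In every case $\mathbb P_{k-q}(\mathcal B)\le\bar\pi_q$.

Lemma 3.3, applied at time $k-2q$, now gives $\pi_{2q}\le(1-\delta/2)\bar\pi_q$. Consequently,

$$\bar\pi_{4q}\le\tfrac12\bar\pi_{2q}+\tfrac12\pi_{2q}\le(1-\delta/4)\,\bar\pi_q.$$

Define $\beta>0$ by $4^{-\beta}=1-\delta/4$, and choose $i$ with $4^iz\le k<4^{i+1}z$. Iterating the last inequality, we obtain

$$\mathbb P(\mathcal B)\le\pi_k\le\bar\pi_{4^iz}\le4^{-\beta i}\le(4z/k)^\beta.$$

The resulting bound on $\mathbb P(\mathcal B)$ is trivially true for $z>k$ as well.

Outside $\mathcal B$,

$$\|x^k-x^*\|+\|t^k\|\le C\|t^k\|+\varepsilon_z\le C_2z^{-1/m}.$$

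Take $z=\max\{q_0,\lceil(C_2/r)^m\rceil\}$. The errors are uniformly bounded, so only a bounded range of $r$ needs to be considered. On that range $z\le Cr^{-m}$, which proves (6). ∎

### 3.3. Degenerate maximizers

A strict maximizer is not enough in Theorem 3.4. If $Q$ is singular, the improving set can be elongated, and the index then leaves the vicinity of $t^*$ too quickly.

**Theorem 3.5** *Let Assumptions 2.1, 2.2 and 2.4 hold, with exact solves and $t^0\ne t^*$. Suppose that $Q+S$ is positive definite. Then $x^k\to x^*$ in probability if and only if $Q$ is positive definite.*

*Proof* Sufficiency is Theorem 3.4. Suppose that $Q$ is singular, and let $t\neq0$ be small. Choose a unit vector $v\in\ker Q$, with its sign chosen so that $v^TSt\le0$. For $\gamma\in(0,1)$ consider the points

$$s=\tau v+w,\qquad 0\le\tau\le\gamma\|t\|^{2/3},\quad w\perp v,\quad\|w\|\le\gamma\|t\|.$$

They satisfy $s^TQs\le C\gamma^2\|t\|^2$, $s^TSt\le C\gamma\|t\|^2$ and $\|s\|^3\le8\gamma^3\|t\|^2$. The matrix $\frac12Q+S$ is positive definite. Hence, for a fixed small $\gamma$ and all small $t$, (3) shows that these points lie in $D(x(t),t)$. It follows that

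$$V(t):=\operatorname{vol}\left(D(x(t),t)\cap\mathcal C(t)\right)\ge c\|t\|^{m-1/3}.$$

Apart from an atom at $t^0$, the law of $t^k$ has a density $\varrho_k$. We have $\varrho_0=0$, and (4) gives $\varrho_{k+1}\le(1-V)\varrho_k+N$. By induction, $\varrho_k\le N/V$. Thus, for small $r$ and all $k$,

$$\mathbb P(\|t^k\|<r)\le C\int_{B(r)}\|s\|^{1/3-m}\,ds\le Cr^{1/3}.$$

So $t^k$ does not tend to $0$ in probability. Since $h$ is continuous and positive away from $0$, the second inequality in (5) completes the proof. ∎

## 4. Almost sure convergence

Theorem 3.4 leaves room for rare excursions away from the solution. To decide whether they continue forever, we look only at the moves. Throughout this section the solves are exact and $t^0\ne t^*$.

### 4.1. A Lyapunov exponent

In the coordinates $Q^{1/2}t$, expansion (3) becomes

$$g(x(t),s)-g(x(t),t)=\tfrac12\left(\|(I+A)t\|^2-\|s+At\|^2\right)+O(\|s\|^3+\|t\|^3). \tag{8}$$

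This suggests a model chain $v^0,v^1,\ldots$ on $\mathbb R^m\setminus\{0\}$, in which $v^{i+1}$ is uniform on the ball

$$D^\circ(v^i)=-Av^i+B(\|(I+A)v^i\|).$$

**Lemma 4.1** *For every symmetric positive semidefinite $A$, the limit*

$$\Lambda(A)=\lim_{i\to\infty}\frac1i\,\mathbb E\log\|v^i\|$$

*exists and does not depend on $v^0$. There is a bounded Borel function $\psi$ on the unit sphere such that $W(v)=\log\|v\|+\psi(v/\|v\|)$ satisfies $\mathbb E\,W(v^1)=W(v^0)+\Lambda(A)$ for every $v^0\ne0$.*

Let $u^0,u^1,\ldots$ be the successive values of the index in Algorithm 2.1, with rejections omitted, written in the coordinates of (8). The next lemma compares this chain with the model.

**Lemma 4.2** *Under Assumptions 2.1–2.4, the sequence $u^i$ is almost surely infinite and avoids $0$. Conditionally on $u^i=t$, uniformly for small $t\ne0$, the increment $\Delta=W(u^{i+1})-W(t)$ satisfies*

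$$\mathbb E\Delta=\Lambda(A)+O(\|t\|),\qquad\Delta\le C,\qquad\mathbb Ee^{|\Delta|/2}\le C,\qquad\mathbb P(\Delta\le-1)\ge c.$$

Both proofs are in the Appendix.

### 4.2. The threshold

**Theorem 4.3** *Let Assumptions 2.1–2.4 hold, with exact solves and $t^0\ne t^*$.*

(i) *If $\Lambda(A)<0$, then $(x^k,t^k)\to(x^*,t^*)$ almost surely.*

(ii) *If $\Lambda(A)\ge0$, there is $r>0$ such that, almost surely,*

$$\liminf_{k\to\infty}\|x^k-x^*\|=0\quad\text{and}\quad\limsup_{k\to\infty}\|x^k-x^*\|\ge r.$$

*Proof* By Theorem 3.4, a subsequence of $(x^k,t^k)$ converges almost surely to $(x^*,0)$. This gives the lower limit in (ii). It also shows that $u^i$ almost surely visits $\{W\le w\}$ for every $w$. Below, $w_0$ is a sufficiently negative constant and $\sigma$ is the first $i$ with $W(u^i)>w_0$.

(i) By Lemma 4.2 and Taylor's formula, for a small $\gamma>0$ we have

$$\mathbb Ee^{\gamma\Delta}\le1+\tfrac12\gamma\Lambda(A)+C\gamma^2=:\theta<1\quad\text{on }\{W\le w_0\}.$$

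Hence $\theta^{-i}e^{\gamma W(u^i)}$, stopped at $\sigma$, is a nonnegative supermartingale. For a start in $\{W\le w\}$, with $w<w_0$, it follows that $\mathbb P(\sigma<\infty)\le e^{\gamma(w-w_0)}$. On $\{\sigma=\infty\}$ the supermartingale is almost surely bounded, so $u^i\to0$. By the strong Markov property, the probability of convergence from any start is at least $1-e^{\gamma(w-w_0)}$. Now let $w\to-\infty$.

(ii) We use a concave Lyapunov function, following Lamperti [10]. Put $y=-W(t)\ge-w_0$. Then $y-\Delta\ge0$ and

$$2\sqrt y\left(\sqrt{y-\Delta}-\sqrt y\right)=-\Delta-\left(\sqrt{y-\Delta}-\sqrt y\right)^2.$$

By Lemma 4.2, the expectation of the right-hand side is at most $Ce^{-y}-c/(y+1)$, which is negative for large $y$. Thus, for a start in $\{W\le w_0\}$, the process $\sqrt{-W(u^i)}$ stopped at $\sigma$ is a nonnegative supermartingale. On $\{\sigma=\infty\}$ the sequence $W(u^i)$ therefore has a finite limit.

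On the same event, the conditional Borel–Cantelli lemma gives $\Delta\le-1$ infinitely often. Hence $\sigma<\infty$ almost surely. Applying this from every time shows that $W(u^i)>w_0$ infinitely often, and (5) gives the upper limit. ∎

**Corollary 4.4** *Let $A=aI$ with $a\ge0$, as is always the case for $m=1$.*

(i) *For $m=1$, $\Lambda(A)<0$ if and only if $a<a_1=1.2955\ldots$, where $b=1+2a_1$ solves $b\log b=b+1$.*

(ii) *For $m=2$, $\Lambda(A)<0$ if and only if $a<a_2=0.548\ldots$, where $a_2$ solves $2(1+a)^2\log(1+a)=1+2a$.*

(iii) *For every $m$, $\Lambda(A)<0$ if $a<1/(m+1)$, and $\Lambda(A)\ge0$ if $a\ge e^{1/m}-1$.*

*Proof* By rotational symmetry, $\Lambda(A)=\mathbb E\log\|(1+a)U-av\|$, where $U$ is uniform on $B(1)$ and $\|v\|=1$. For $m=1$ and $b=1+2a$, this equals

$$\frac1{1+b}\int_{-b}^1\log|s|\,ds=\frac{b\log b-b-1}{1+b},$$

and the numerator is increasing for $b\ge1$.

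For $m=2$, the mean of $\log\|\cdot-w\|$ over the unit disc is $(\|w\|^2-1)/2$ when $\|w\|\le1$. So $\Lambda(A)=\log(1+a)+\frac12\left(a^2/(1+a)^2-1\right)$, which is increasing in $a$.

In general, Jensen's inequality gives $2\Lambda(A)\le\log\left(a^2+(1+a)^2m/(m+2)\right)$, which is negative for $a<1/(m+1)$. Finally, among balls of a given radius, the mean of $\log\|\cdot\|$ is least for the ball centred at $0$. This gives $\Lambda(A)\ge\log(1+a)-1/m$. ∎

## 5. Several active indices

Now let $T$ be a union of disjoint compact boxes $T_1,\ldots,T_p$, and write $t=(t_1,\ldots,t_p)$ with $t_l\in T_l$. The frozen problem has the $p$ constraints $g(x,t_l)\le0$ and is solved exactly. As in [14], Steps 2 and 3 are applied to each index separately, with independent samples. Samples for $t_l$ that fall outside $T_l$ are discarded.

**Assumption 5.1** *Each $T_l$ contains exactly one active index $t_l^*$. It is interior, and $\nabla^2_{tt}g(x^*,t_l^*)$ is negative definite. The gradients $\nabla_xg(x^*,t_l^*)$ are linearly independent, and their multipliers $\lambda_l$ are positive. The Hessian $H$ of the Lagrangian with respect to $x$ is positive definite on the orthogonal complement of these gradients.*

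Choose affine coordinates in each $T_l$ so that $t_l^*=0$ and $-\lambda_l\nabla^2_{tt}g(x^*,t_l^*)=I$. Let $Z$ be a basis matrix of the orthogonal complement above, and define

$$G=\left[\lambda_1\nabla^2_{xt}g(x^*,t_1^*),\ldots,\lambda_p\nabla^2_{xt}g(x^*,t_p^*)\right],\qquad A=G^TZ(Z^THZ)^{-1}Z^TG.$$

As in Section 2, $x(t)$ is well defined and $C^2$ near $0$, and exact maximization has Jacobian $-A$. For random adaptation, a condition on the $m\times m$ diagonal blocks $A_{ll}$ alone gives local convergence.

**Theorem 5.2** *Let Assumption 5.1 hold, with exact solves, and suppose that*

$$\operatorname{tr}A_{ll}+(m+2)\|A_{ll}\|<2,\qquad l=1,\ldots,p. \tag{9}$$

*Then, for $t^0$ near $t^*$, $(x^k,t^k)\to(x^*,t^*)$ with probability at least $1-C\|t^0-t^*\|^2$.*

For $m=1$, condition (9) reads $A_{ll}<1/2$. It allows $\|A\|$ to be arbitrarily close to $p/2$. On the other hand, Theorem 3.4 has no unrestricted analogue for $p=2$.

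**Theorem 5.3** *There is a problem with a convex quadratic objective, constraints affine in $x$, $m=1$ and $p=2$, that satisfies Assumption 5.1 and has the following property. With exact solves, and from every start with $t_l^0\ne t_l^*$ for $l=1,2$, the sequence $x^k$ does not converge to $x^*$ in probability. Both intervals $T_l$ have length $1/2$.*

These two theorems are proved in the Appendix.

## 6. An example and conclusions

For $a>0$, take $X=\mathbb R^2$ and consider

$$\min\ \frac{x_1^2}{2a}+x_2\ \text{ subject to }\ x_1t-\frac{t^2}2-x_2\le0\quad\text{for every } t\in[-1,1]. \tag{10}$$

Assumptions 2.1–2.4 hold with $x^*=0$, $t^*=0$ and $A=a$. Since $x_1(t)=-at$, exact maximization sends $t$ to the projection of $-at$ onto $[-1,1]$. Table 1 follows from Theorems 3.4 and 4.3 and Corollary 4.4.

**Table 1.** Behaviour on problem (10), with exact solves and $t^0\ne0$.

| Coupling | Exact maximization | Algorithm 2.1 |
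|---|---|---|
| $0<a<1$ | converges | converges almost surely |
| $1\le a<a_1$ | enters a cycle of length two | converges almost surely |
| $a\ge a_1$ | enters a cycle of length two | converges in probability, but almost no run converges |

If $t^2/2$ is replaced by $t^4$ in (10), then $Q=0$ and $S=a$. By Theorem 3.5, convergence in probability is then lost for every $a>0$.

The fixed sampling cube is therefore what stabilizes the procedure in the setting of Theorem 3.4. A nondegenerate index at a small distance $r$ from $t^*$ is kept for about $r^{-m}$ iterations, which is just long enough to compensate for the difficulty of finding it. Degeneracy, or the disturbance caused by a second index, can destroy this balance.

These results concern the inner cycle with frozen indices. We do not claim that the quasi-Newton implementation in [14] satisfies Assumption 2.5 on every problem, and we have not analysed its outer filter. An exact convergence criterion for $p\ge2$ remains open.

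## References

[1] Y. Akimoto, *Saddle point optimization with approximate minimization oracle*, Proceedings of GECCO '21, ACM, 2021; arXiv:2103.15985.

[2] J.W. Blankenship and J.E. Falk, *Infinitely constrained optimization problems*, J. Optim. Theory Appl. 19 (1976), pp. 261–281.

[3] J.-P. Bouchaud, *Weak ergodicity breaking and aging in disordered systems*, J. Phys. I France 2 (1992), pp. 1705–1713.

[4] G. Calafiore and M.C. Campi, *Uncertain convex programs: Randomized solutions and confidence levels*, Math. Program. 102 (2005), pp. 25–46.

[5] M. Dindoš and C. Mezzetti, *Better-reply dynamics and global convergence to Nash equilibrium in aggregative games*, Games Econ. Behav. 54 (2006), pp. 261–292.

[6] J.A. Ferejohn, R.D. McKelvey, and E.W. Packel, *Limiting distributions for continuous state Markov voting models*, Soc. Choice Welf. 1 (1984), pp. 45–67.

[7] J.W. Friedman and C. Mezzetti, *Learning in games by random sampling*, J. Econ. Theory 98 (2001), pp. 55–84.

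[8] G. Gramlich, R. Hettich, and E.W. Sachs, *Local convergence of SQP methods in semi-infinite programming*, SIAM J. Optim. 5 (1995), pp. 641–658.

[9] R. Hettich and K.O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev. 35 (1993), pp. 380–429.

[10] J. Lamperti, *Criteria for the recurrence or transience of stochastic process. I*, J. Math. Anal. Appl. 1 (1960), pp. 314–330.

[11] S. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, Cambridge, 2009.

[12] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros, *Performance bounds for the scenario approach and an extension to a class of non-convex programs*, IEEE Trans. Automat. Control 60 (2015), pp. 46–58.

[13] A. Oustry and M. Cerulli, *Convex semi-infinite programming algorithms with inexact separation oracles*, arXiv:2307.14181, 2023.

[14] A.I. Pereira, M.F.P. Costa, and E.M.G.P. Fernandes, *Interior point filter method for semi-infinite programming problems*, Optimization 60 (2011), pp. 1309–1338.

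[15] A.I. Pereira and E.M.G.P. Fernandes, *A reduction method for semi-infinite programming by means of a global stochastic approach*, Optimization 58 (2009), pp. 713–726.

[16] T. Seidel and K.-H. Küfer, *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, Optimization 71 (2022), pp. 2211–2239.

[17] B. Wei, W.B. Haskell, and S. Zhao, *Corporative stochastic approximation with random constraint sampling for semi-infinite programming*, arXiv:1812.09017, 2018.

## Appendix

### Proof of Lemma 3.1

Since $\nabla f(x^*)\ne0$ and $x^*$ is interior to $X$, there is $\hat x\in X$ with $f(\hat x)<f(x^*)$. This point is infeasible for (P), so $\Gamma=\max_{t\in T}g(\hat x,t)>0$. With $\theta=h(t)/(h(t)+\Gamma)$, convexity gives

$$g\left((1-\theta)x^*+\theta\hat x,\,t\right)\le-(1-\theta)h(t)+\theta\Gamma=0.$$

Hence $f(x(t))\le f(x^*)-\theta\left(f(x^*)-f(\hat x)\right)\le f(x^*)-c\,h(t)$.

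The point $x^*$ minimizes the convex function $f+\lambda g(\cdot,0)$. Therefore

$$\lambda g(x(t),0)\ge f(x^*)-f(x(t))\ge c\,h(t).$$

Both inequalities in (5) follow, because $g(x(t),t)\le0$ and $g(x(t),0)\le C\|x(t)-x^*\|$.

Under Assumption 2.3, compactness gives $c\|s\|^2\le h(s)\le C\|s\|^2$ on $T$. For $x,x'$ in a fixed bounded set and $s,s'\in T$, we also have

$$\left|g(x,s)-g(x,s')-g(x',s)+g(x',s')\right|\le L\|x-x'\|\,\|s-s'\|. \tag{11}$$

Let $\|x-x(t)\|\le\varepsilon$, so that $\|x-x^*\|\le C\|t\|+\varepsilon$. If $s\in D(x,t)$, then (11) with $x'=x^*$ gives

$$c\|s\|^2\le h(s)<C\|t\|^2+C(\|t\|+\varepsilon)(\|s\|+\|t\|),$$

which implies (i).

For (ii), let $t\ne0$, $\varepsilon\le\kappa\|t\|$ and $\|s\|<\kappa\|t\|$. If $\kappa$ is small, then $s\in T$. By (5) and (11),

$$g(x,0)-g(x,t)\ge c\|t\|^2-L\kappa\|t\|^2,$$

$$g(x,s)-g(x,0)\ge-h(s)-L\|x-x^*\|\,\|s\|\ge-C\kappa\|t\|^2.$$

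The sum is positive for a sufficiently small $\kappa$. ∎

### Proof of Lemma 3.2

Let $V=\operatorname{vol}(D(x^k,t^k)\cap\mathcal C(t^k))$. We claim that $V\le\frac12$. In the first case of Assumption 2.4, $\operatorname{vol}(T)\le\frac12$. In the second, $D(x^k,t^k)$ is convex and does not contain $t^k$. It therefore lies in a half-space whose boundary passes through the centre of the cube.

If the first sample lies in $E$ and no other sample improves, then $t^{k+1}\in E$. This proves (i). The probability of a rejection is $(1-V)^N\ge\max\{2^{-N},e^{-2NV}\}$, so (ii) follows from Lemma 3.1(i).

For (iii), note that $R=T$ in the first case of Assumption 2.4. In the second case, $R$ contains all $t\in T$ with $\|t\|\le\frac14$. Choose $J_0$ with $\varepsilon_{J_0}\le\kappa/4$, and consider a block of $J_0+1$ iterations starting at an index $t$.

If $\|t\|\le\frac14$, the block consists of rejections with probability at least $2^{-N(J_0+1)}$.

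If $\|t\|>\frac14$, then after $J_0$ rejections Lemma 3.1(ii) gives $B(\kappa\|t\|)\subseteq D(x,t)$ at the current point $x$. Put $\theta=1/(4\|t\|)$. By concavity, $(1-\theta)t+B(\kappa/4)\subseteq D(x,t)$. This ball lies in $\mathcal C(t)$, and its points have norm at most $\|t\|-\frac18$. By (i) and (ii), the block ends in this ball with probability at least $2^{-N(J_0+1)}\omega(\kappa/4)^m$.

After $\lceil8\operatorname{diam}T\rceil$ blocks, the index is therefore in $R$ with probability at least some $\delta_1>0$, whatever the history. Let $k_1$ be the total length of these blocks. For $i\ge k_1$, condition at time $k+i-k_1$. ∎

### Proof of Lemma 3.3

We condition on the history at time $k$ and count time from there. Put $\rho=(\eta/q)^{1/m}$, and let $\tau$ be the first $i\ge0$ with $\|t^i\|\le\rho$. We first show that

$$\mathbb P(\tau\le q/2)\ge c\quad\text{for all large } q. \tag{12}$$

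We may assume that $\tau>0$. Fix $J$ such that $N\omega\kappa^{-m}\sum_{j\ge J}\varepsilon_j^m\le\delta_1/4$. Take $q$ so large that $q/4\ge k_1$, $\rho\le r_1$ and $\varepsilon_{\lceil q/4\rceil}\le\kappa\rho$. The last condition can be met because $j\varepsilon_j^m\to0$. For integers $i\in[q/4,\ q/2-J-1]$, define

$$\mathcal G_i=\left\{t^i\in R,\ \ \tau>i,\ \ \varepsilon_{j_i+J}\le\kappa\|t^i\|\right\}.$$

The first condition has probability at least $\delta_1$. By (4), the second fails with probability at most $qN\omega\rho^m\le\delta_1/4$.

Suppose that the second condition holds and the third fails. Then $j_i<i$, since otherwise $\varepsilon_{j_i+J}\le\kappa\rho<\kappa\|t^i\|$. So, for some $j<i$, the index $t^{i-j}$ was produced by a move into $B(\varepsilon_{j+J}/\kappa)$. By (4) and the choice of $J$, this has probability at most $\delta_1/4$. Hence $\mathbb P(\mathcal G_i)\ge\delta_1/2$.

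On $\mathcal G_i$, after $J$ further rejections, Lemma 3.1(ii) shows that every point of $B(\kappa\rho)$ is improving. This ball also lies in the sampling cube. By Lemma 3.2,

$$\mathbb P(\tau=i+J+1)\ge\frac{\delta_1}2\,2^{-N(J+1)}\,\omega\kappa^m\,\frac\eta q.$$

For large $q$ there are at least $q/8$ admissible values of $i$. Summing over these disjoint events proves (12).

During a run of rejections the ages are distinct. By Lemma 3.2(ii), the $q$ iterations following $\tau$ are therefore all rejections with conditional probability at least

$$\exp\Big(-C_1\Big(\eta+\sum_j\varepsilon_j^m\Big)\Big).$$

If this happens and $\tau\le q/2$, then iterate $q$ is $q$-trapped. ∎

### Proof of Lemma 4.1

Put $b=1+2\|A\|$. Since $\|(I+A)v\|^2-\|Av\|^2\ge\|v\|^2$ and $\|(I+A)v\|+\|Av\|\le b\|v\|$, we have

$$B(\|v\|/b)\subseteq D^\circ(v)\subseteq B(b\|v\|). \tag{13}$$

By homogeneity, the directions $v^i/\|v^i\|$ form a Markov chain on the unit sphere. By (13), its kernel $\Pi$ dominates $\alpha=b^{-2m}$ times the uniform distribution. Under such a minorization, Doeblin's theorem [11, Chapter 16] gives an invariant probability measure $\nu$ such that

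$$\Big|\Pi^i\varphi-\int\varphi\,d\nu\Big|\le2(1-\alpha)^i\sup|\varphi|$$

for every bounded Borel function $\varphi$.

Take $\varphi(v)=\mathbb E[\log\|v^1\|\mid v^0=v]$ for $\|v\|=1$, which is bounded by (13). Set $\Lambda=\int\varphi\,d\nu$ and $\psi=\sum_{i\ge0}(\Pi^i\varphi-\Lambda)$. Then $\psi$ is bounded and $\varphi+\Pi\psi-\psi=\Lambda$. This is the stated identity for $W$. Iterating it gives $\mathbb E\log\|v^i\|=\log\|v^0\|+i\Lambda+O(1)$. ∎

### Proof of Lemma 4.2

Write $D(t)=D(x(t),t)$. For $t\ne0$, this set contains a ball by Lemma 3.1(ii). In the first case of Assumption 2.4 the ball lies in the sampling cube. In the second, concavity allows us to contract it towards $t$ until it does. So a move has positive probability from every $t\ne0$, and by (4) it almost surely does not land at $0$. This proves the first assertion.

For small $t$, the set $D(t)$ lies in the sampling cube and has volume $V=O(\|t\|^m)$. In the original coordinates, the density of a move to $s\in D(t)$ is at most $N$, by (4). It is at least $N(1-V)^{N-1}$, as one sees by considering the event that exactly one sample improves. Thus the density of $u^{i+1}$ is $1+O(\|t\|^m)$ times the uniform density on $D(t)$. This property is preserved by linear changes of coordinates.

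Now use the coordinates of (8). We have $D(t)\subseteq B(C\|t\|)$ and $\|(I+A)t\|\ge\|t\|$. So (8) places $D(t)$ between the balls with centre $-At$ and radii $\|(I+A)t\|\pm C\|t\|^2$. The symmetric difference of $D(t)$ and $D^\circ(t)$ therefore has volume $O(\|t\|^{m+1})$. By (13), its points satisfy $c\|t\|\le\|s\|\le C\|t\|$. Moreover,

$$\left|W(s)-W(t)-\log(\|s\|/\|t\|)\right|\le2\sup|\psi|.$$

Comparison with the uniform distribution on $D^\circ(t)$, together with Lemma 4.1, gives $\mathbb E\Delta=\Lambda(A)+O(\|t\|)$.

Finally, the density of $u^{i+1}/\|t\|$ is bounded above, is supported in a fixed ball, and is bounded below on a smaller fixed ball about $0$. Since $\|s\|^{-1/2}$ is locally integrable, the other three estimates follow. ∎

### Proof of Theorem 5.2

Let $\Phi(t)=t^T(I+A)t$ and $r=(I+A)t$, with $t\neq0$ small. The argument for Lemma 3.1(i) shows that the improving set $D_l$ of index $l$ lies in $B(C\|t\|)$. On any ball of radius $O(\|t\|)$, the derivation of (8) gives

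$$\lambda_l\left(g(x(t),s)-g(x(t),t_l)\right)=\tfrac12\left(\|r_l\|^2-\|s+(At)_l\|^2\right)+O(\|t\|^3).$$

Hence $D_l$ and $D_l^\circ=-(At)_l+B(\|r_l\|)$ differ only at points where $\big|\|s+(At)_l\|-\|r_l\|\big|\le C\|t\|^{3/2}$. These points form a set of volume $O(\|t\|^{m+1/2})$.

The event that only index $l$ moves, and moves to $s\in D_l$, has density $d_l(1+O(\|t\|^m))$. The constant $d_l>0$ accounts for $N$ and the change of coordinates. Two or more indices move with probability $O(\|t\|^{2m})$. In all cases $\Phi$ changes by $O(\|t\|^2)$.

A uniform point of $D_l^\circ$ has the form $t_l+w$, where $w=-r_l+\|r_l\|U$ and $U$ is uniform on $B(1)$. Moving index $l$ to this point changes $\Phi$ by $2r_l^Tw+w^T(I+A_{ll})w$. Since $\mathbb EU=0$ and $\mathbb E\,UU^T=I/(m+2)$, we obtain

$$\mathbb E[\Phi(t^{k+1})\mid t^k=t]-\Phi(t)=\omega\sum_{l=1}^pd_l\|r_l\|^m\left(r_l^TA_{ll}r_l-\frac{2-\operatorname{tr}A_{ll}}{m+2}\|r_l\|^2\right)+O(\|t\|^{m+5/2}).$$

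By (9) and $\|r\|\ge\|t\|$, this is at most $-c\|t\|^{m+2}$ on a neighbourhood $\{\Phi\le\Phi_0\}$ of $0$.

So $\Phi(t^k)$, stopped on leaving this neighbourhood, is a nonnegative supermartingale. It leaves with probability at most $\Phi(t^0)/\Phi_0$. The expected sum of $\|t^k\|^{m+2}$ before leaving is finite. Hence $t^k\to0$ and $x^k\to x^*$ almost surely on the event that it never leaves. ∎

### Proof of Theorem 5.3

Let $T_1$ and $T_2$ be disjoint intervals, each parametrized by translation as $[-\frac14,\frac14]$. Take $x=(\xi_1,\xi_2,z_1,z_2)$, $X=\mathbb R^4$ and

$$A=400\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad f(x)=\tfrac12\xi^TA^{-1}\xi+z_1+z_2,\qquad g(x,s)=\xi_ls-\tfrac12s^2-z_l\ \text{ on } T_l.$$

Assumption 5.1 holds with $x^*=0$, $t^*=0$ and $\lambda_1=\lambda_2=1$. The frozen solution has $\xi=-At$. The improving set of index $l$ is the open interval between $t_l$ and $2\xi_l-t_l$, intersected with $[-\frac14,\frac14]$. Denote its length by $\ell_l$, and put $\ell=\max\{\ell_1,\ell_2\}$.

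Almost surely, neither index ever vanishes. Let $\psi_l=|t_l|^{-3/4}$, and mark values after one iteration by a prime. The integral of $|s|^{-3/4}$ over an interval of length $\ell_l$ is at most $8(\ell_l/2)^{1/4}$. By (4) with $N=5$,

$$\mathbb E\psi_l'\le(1-\ell_l)\psi_l+34\,\ell_l^{1/4}.$$

Define $\Psi=\psi_1\psi_2+1088(\psi_1+\psi_2)$. By symmetry, we may assume that $t_1\ge|t_2|$, so that $\psi_1\le\psi_2$. The two updates are conditionally independent, and therefore

$$\mathbb E\Psi'-\Psi\le-\ell\psi_1\psi_2+68\,\ell^{1/4}\psi_2-1088\,\ell_2\psi_2+C. \tag{14}$$

There are three cases.

(i) Let $t_1\le1/3200$. Since $\xi_1\le-400t_1$, the first improving set contains $(-800t_1,0)$. Thus $\ell\ge800t_1$ and $\ell^{3/4}\psi_1\ge800^{3/4}>136$. The right-hand side of (14) is at most $C-\frac12\ell\psi_1\psi_2\le C-400\,t_1^{-1/2}$.

(ii) Let $t_1>1/3200$ and $|t_2|\le1/12800$. Then $\xi_2\le-\frac1{16}$, and the second improving set contains $(-\frac3{32},-\frac1{32})$. Thus $1088\,\ell_2\ge68$, and the right-hand side of (14) is at most $C$.

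(iii) In the remaining case, $\psi_1$ and $\psi_2$ are bounded, so the right-hand side of (14) is again at most $C$.

In cases (ii) and (iii), $\|t\|^{-1/2}$ is bounded. Hence in all cases $\mathbb E\Psi'-\Psi\le C-\|t\|^{-1/2}$. Summing and using $\Psi\ge0$, we get

$$\frac1k\sum_{i=0}^{k-1}\mathbb E\|t^i\|^{-1/2}\le C+\frac{\Psi(t^0)}k.$$

By Markov's inequality,

$$\limsup_{k\to\infty}\frac1k\sum_{i=0}^{k-1}\mathbb P(\|t^i\|\le r)\le C\sqrt r.$$

For small $r$ the right-hand side is less than one, so $t^k$ does not tend to $0$ in probability. Since $\|x^k-x^*\|\ge\|At^k\|\ge400\|t^k\|$, the sequence $x^k$ does not tend to $x^*$ in probability either. ∎
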